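\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Learning the Optimal Sliding Window Weights for Arbitrary Dynamic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning the Optimal Sliding Window Weights}
\institute{}
\maketitle

\begin{abstract}
The weights that minimize the mean integrated squared error (MISE) of a sliding window kernel density estimator depend on the unknown densities. We determine when weights computed from the data can do as well. Let $T$ be the window size, $n$ the batch size, and $d$ the effective dimension of the kernel, which on the line is of the order of the inverse bandwidth. Existing oracle inequalities guarantee near-optimality only for $T\ll\sqrt d$, and at a single time this barrier is real. We show that it disappears along a stream. A spectral weighting rule has accumulated MISE within a factor $1+o(1)$ of the optimum for every sequence of bounded densities, with no assumption on the drift, for windows nearly as long as $d$. Unless the bandwidth oversmooths, its relative excess error on long windows is $O\big(\sqrt{T/d}+(T/d)\log n/\log\log n\big)$. Lower bounds valid for all estimators show that both terms are needed, including the iterated logarithm.
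\end{abstract}

\section{Introduction}
When a density changes over time and each batch of data is small, it is standard to average the kernel density estimates of the last $T$ batches \cite{heinz,qahtan,takde}. The accuracy of the average depends strongly on its weights. Wang, Ding and Shahrampour \cite{source} computed the exact MISE for evolving Gaussian densities and identified the best weights as the solution of a quadratic program. They proposed Gaussian mixtures, and through them general densities, as the next step. The coefficients of their program involve the true densities, so its solution is an oracle. This leaves the question of whether a tracker that sees only the data can match it.

Several lines of work bear on this question. Minimax rates and adaptive windows under drift are studied in \cite{mu,mazzetto}, and risk bounds for given weights in \cite{brock}. These results are expressed through the size of the drift. The oracle of \cite{source} is a harder benchmark, since it can pick out recurring regimes and combine distant batches whose biases cancel. Aggregation theory competes with all weights, at an additive cost of order $T/n$ for batches of size $n$ \cite{rt}. The closest results are those of Blanchard, Fermanian and Marienwald \cite{bfm} on convex combinations of empirical means in a Hilbert space, refined for kernel means in \cite{flb}. In effective dimension $d$, their remainder is of order $\sqrt d/n$, up to logarithms, even when all batches have the same law. The oracle's error can be as small as $d/(nT)$. Both remainders therefore exceed it once $T\gg\sqrt d$.

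In this work, we show that the oracle can be matched on average over time for much longer windows, and we find the window size at which this stops being possible. We first give a weighting rule that pays only for the directions in which the past densities stand out from the sampling noise. We then prove that the oracle must itself have paid for each such direction when it entered the stream. This turns the additive cost into a multiplicative one, for arbitrary drift and in any dimension. For smooth densities on the line and the usual bandwidth, the critical window size is $n^{1/4}(\log\log n/\log n)^{5/4}$, whereas $T\ll\sqrt d$ means $T\ll n^{1/9}$. For Gaussian mixtures with bounded parameters, a guarantee holds at every single time.

Some ingredients are classical. Eigenvectors of the Gram matrix of kernel estimates appear in \cite{kneip}, and spectral denoising of related samples in \cite{efron,amjad}. We use the leave-one-out device of \cite{rudemo}. Log-determinant potentials bound sums of leverage scores by a rank in \cite{cmp,braverman}, and our Lemma~\ref{lem:amort} is an inequality in the opposite direction. One of our lower bounds adapts the second moment method for spiked matrices \cite{banks}.

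\section{Problem Formulation and Algorithm}
At time $t=1,2,\ldots$ we receive $n_t$ points $x^{(t)}_1,\ldots,x^{(t)}_{n_t}\in\R^D$ drawn from a density $p_t$, and all points are independent. We call $(p_t)$ a \emph{stream}. We assume only that
\[
p_t\le L,\qquad 2\le n\le n_t\le\beta n\qquad\text{for all }t .
\]
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\beta$. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $|\cdot|$ for the Euclidean norm, and $P_V$ for the orthogonal projection on $V$.

\vspace{.2cm}\noindent
{\bf Sliding Window Estimator:} Let $K$ be a bounded, continuous, symmetric probability density, with the bandwidth included. Write $K_x=K(\cdot-x)$ and $Kf=K*f$. For a window size $T\ge2$, let $\Tc_t=\{s\ge1: t-T<s\le t\}$ and
\[
\hat p_s=\frac1{n_s}\sum_{j=1}^{n_s}K_{x^{(s)}_j},\qquad h_{\alphab}=\sum_{s\in\Tc_t}\alpha_s\hat p_s,\qquad \alpha_s\ge0,\quad\sum_s\alpha_s=1 .
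\]
Our bounds involve the quantities
\[
\kappa=\|K\|^2,\qquad d=\frac{\kappa}{L},\qquad\gamma=\frac Td,\qquad \Lambda=\log(2nTd),\qquad \ell=\frac{\Lambda}{\log\Lambda}.
\]
We call $d$ the effective dimension and assume $d\ge2$. The Gaussian kernel with bandwidth $\sigma$ has $d=(2\sqrt\pi\sigma)^{-D}/L$.

\vspace{.2cm}\noindent
{\bf Oracle MISE:} Let $\MISE_t(h)=\E\|h-p_t\|^2$ and $\bar p_s=Kp_s$. For nonrandom weights,
\begin{equation}\label{eq:mise}
\MISE_t(h_{\alphab})=\Big\|\sum_{s\in\Tc_t}\alpha_s\bar p_s-p_t\Big\|^2+\sum_{s\in\Tc_t}\alpha_s^2\,\frac{\kappa-\|\bar p_s\|^2}{n_s}.
\end{equation}
Let $R_t^*$ be the minimum of \eqref{eq:mise}, taken separately at each $t$. For Gaussian densities and kernels, it is the value of the program in \cite[Corollary 1]{source}. Since $\|\bar p_s\|^2\le L\le\kappa/2$,
\begin{equation}\label{eq:floor}
R_t^*\ge\frac{\kappa}{2\beta nT},\qquad\text{that is,}\qquad \frac Ln\le2\beta\gamma R_t^* .
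\end{equation}
We also write $b_t=\|\bar p_t-p_t\|^2$ for the ordinary squared smoothing bias.

\vspace{.2cm}\noindent
{\bf Spectral Weights:} Fix a threshold
\begin{equation}\label{eq:eta}
\eta\ge C_0(\varepsilon+\varepsilon^2),\qquad\varepsilon=\sqrt{\frac{T+\Lambda}{d}}+\frac{\Lambda^2}{\sqrt n},
\end{equation}
where $C_0\ge1$ is the universal constant of Lemma~\ref{lem:noise}. At time $t$, the weights are computed in three steps.
\begin{enumerate}
\item \emph{Denoise the past.} Put $Z_s=\sqrt{n_s/\kappa}\,\hat p_s$ and form the Gram matrix $[\ip{Z_s}{Z_{s'}}]$ over $s,s'\in\Tc_t\setminus\{t\}$. Let $U$ be spanned by the functions $\sum_sa_sZ_s$, where $a$ is an eigenvector with eigenvalue above $1+5\eta$. Let $(u_i)$ be an orthonormal basis of $U$, and let $Q=I-P_U$.
\item \emph{Fit the current batch.} With $x_j=x_j^{(t)}$, put
\[
w=Q\hat p_t,\qquad \hat c=\frac1{n_t(n_t-1)}\sum_{j\ne l}(QK_{x_j})(x_l),
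\]
and define the pilot estimate
\[
\tilde p_t=\sum_i\Big(\frac1{n_t}\sum_ju_i(x_j)\Big)u_i+\frac{\hat c\,w}{\|w\|^2}.
\]
The last term is omitted if $\|w\|^2<\kappa/(2n_t)$.
\item \emph{Solve a quadratic program.} With $[\hat{\mathbf G}]_{ss'}=\ip{\hat p_s}{\hat p_{s'}}$ and $\hat\theta_s=\ip{\hat p_s}{\tilde p_t}$, let $\hat\alphab$ minimize $\alphab^\top\hat{\mathbf G}\alphab-2\hat\thetab^\top\alphab$ over the simplex. Output $\hat h_t=h_{\hat\alphab}$.
\end{enumerate}
The output is an ordinary sliding window estimator, and in particular a probability density. It uses no data outside the window. For the Gaussian kernel, all inner products above have closed forms.

\section{Theoretical Results: Attaining the Optimal Weights}
Our main theorem compares the spectral weights with the oracle on an arbitrary stream. Let $r_t$ be the number of eigenvalues above $\eta$ of the noiseless Gram matrix $[\sqrt{n_sn_{s'}}\ip{\bar p_s}{\bar p_{s'}}/\kappa]$, where $s,s'\in\Tc_t\setminus\{t\}$.

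\begin{theorem}\label{the:upper}
For every stream and every time $t$,
\begin{equation}\label{eq:point}
\MISE_t(\hat h_t)\le(1+C\eta)R_t^*+\frac{Lr_t}{n_t}.
\end{equation}
Moreover, with $\delta=\eta+\gamma\ell$, for every stream and every horizon $N$,
\begin{align}
\sum_{t\le N}\MISE_t(\hat h_t)&\le\sum_{t\le N}R_t^*+C\delta\sum_{t\le N}(R_t^*+b_t),\label{eq:sharp}\\
\sum_{t\le N}\MISE_t(\hat h_t)&\le(1+C\delta\Lambda)\sum_{t\le N}R_t^* .\label{eq:free}
\end{align}
\end{theorem}

All proofs are in the Appendix. In the rest of this section we take equality in \eqref{eq:eta}. If $T\ge\Lambda$ and $n\gamma\ge\Lambda^4$, then
\[
\delta\asymp\sqrt\gamma+\gamma\ell .
\]
Inequality \eqref{eq:free} has no additive term and needs no regularity in space or in time. It gives the factor $1+o(1)$ whenever $(T+\Lambda)\Lambda^2=o(d)$ and $\Lambda^6=o(n)$. Inequality \eqref{eq:sharp} saves the factor $\Lambda$ when the bandwidth does not oversmooth, that is, when $\sum_tb_t=O(\sum_tR_t^*)$.

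The next theorem applies to every \emph{tracker}, meaning every sequence $(\check h_t)$ in which $\check h_t$ is a possibly randomized function of all data up to time $t$. A tracker need not be a kernel estimator and may have unlimited memory. By rescaling, we take $L=1$.

\begin{theorem}\label{the:lower}
Let $D=1$, $L=1$, $n_t=n$, and let $K$ be Gaussian with bandwidth $\sigma$. For every $c_0>0$ there are $c,C_1>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
T\ge C_1\sqrt d,\qquad n\ge\max\{T,d\}^2,\qquad\sigma\le c_0(nT)^{-1/5}.
\end{equation}
Then the following hold for all sufficiently large $N$ and every tracker.
\begin{enumerate}
\item[(i)] If $T\le d$, some stream satisfies
\[
\sum_{t\le N}\MISE_t(\check h_t)\ge\sum_{t\le N}R_t^*+c\sqrt\gamma\sum_{t\le N}(R_t^*+b_t).
\]
\item[(ii)] Some stream, with $\sup_t\|p_t''\|$ at most a universal constant, satisfies
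\[
\sum_{t\le N}\MISE_t(\check h_t)\ge c\gamma\ell\sum_{t\le N}(R_t^*+b_t).
\]
\item[(iii)] If $T\le d$ and $n\ge T^3$, some stream satisfies
\[
\MISE_T(\check h_T)\ge c\min\{T^2/d,\gamma^{-4}\}\,R_T^* .
\]
\end{enumerate}
\end{theorem}

Under \eqref{eq:regime}, parts (i) and (ii) show that the factor $\delta$ in \eqref{eq:sharp} is optimal up to a constant both for $\gamma\le\ell^{-2}$ and for $\gamma\ge C/\ell$. In between, the gap is $O(\sqrt\ell)$. Part (iii) shows that summing over time is essential: for $\sqrt d\ll T\ll d$, every tracker can lose an unbounded factor at one instant. The two theorems locate the critical window size.

\begin{corollary}\label{cor:window}
Take the Gaussian kernel on the line, with $n_t=n$, $\sigma=(nT)^{-1/5}$ and $2\le T\le\sqrt n$. Consider streams with $p_t\le1$ and $\|p_t''\|\le B$, where $B$ is a sufficiently large constant, and let
\[
\varrho=\limsup_{N\to\infty}\ \inf_{\text{trackers}}\ \sup_{\text{streams}}\ \frac{\sum_{t\le N}\MISE_t(\check h_t)}{\sum_{t\le N}R_t^*},\qquad
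T_*=n^{1/4}\Big(\frac{\log\log n}{\log n}\Big)^{5/4}.
\]
As $n\to\infty$, we have $\varrho\le1+o(1)$ if $T=o(T_*)$, and $\varrho\asymp(T/T_*)^{4/5}$ if $T\ge T_*$. The spectral weights attain both upper bounds.
\end{corollary}

For the Gaussian mixtures proposed in \cite{source}, no averaging over time is needed.

\begin{corollary}\label{cor:mixture}
Let $D=1$, and let each $p_t$ be any mixture of Gaussians with means in $[-B,B]$ and standard deviations in $[1/B,B]$. Then, at every time $t$,
\[
\MISE_t(\hat h_t)\le\big(1+C_B(\eta+\gamma\Lambda)\big)R_t^*,
\]
where $C_B$ depends only on $B$ and $\beta$.
\end{corollary}

\begin{remark}
The parameters $(\sigma,T,\eta)$ can be chosen online from a list of $J$ candidates, so neither $L$ nor $C_0$ has to be known. For $n\ge3$, withhold one point $x$ from each batch. The score $\|h\|^2-2h(x)$ of a candidate $h$ has mean $\MISE_t(h)-\|p_t\|^2$ and absolute value at most $2\|K\|_\infty$. Randomized exponential weighting \cite{cbl} therefore matches the average MISE of the best candidate up to $O(\max\|K\|_\infty\sqrt{\log J/N})$. By \eqref{eq:mise}, withholding multiplies $R_t^*$ by at most $n/(n-1)$.
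\end{remark}

\section{Conclusion}
The MISE-optimal weights can be matched from the data on every bounded stream, for windows almost as long as the effective dimension of the kernel. The lower bounds show that no tracker can go further. The results concern kernels of large effective dimension, and we have neither optimized the constants nor run experiments. It remains open whether the factor $\Lambda$ in \eqref{eq:free} is needed for oversmoothed streams. The exact order of the excess is also open for $T\lesssim\sqrt d$ and for $\ell^{-2}\ll\gamma\lesssim\ell^{-1}$.

\section{Appendix: Proofs}
\subsection{Proof of Theorem \ref{the:upper}: A Single Time}
Fix $t$ and write $p=p_t$ and $m_s=\sqrt{n_s/\kappa}\,\bar p_s$. Let $Z$, $M$ and $E=Z-M$ be the linear maps $\R^{\Tc_t}\to L^2$ with columns $Z_s$, $m_s$ and $Z_s-m_s$. Let $\alphab^*$ be the oracle weights and put $a_s^*=\alpha_s^*\sqrt{\kappa/n_s}$, so that the oracle estimator is $h^*=Za^*$. By \eqref{eq:mise},
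\begin{equation}\label{eq:ridge}
\|Ma^*-p\|^2+\tfrac12|a^*|^2\le R_t^* .
\end{equation}
We first show that the noise is nearly isometric and nearly orthogonal to the signal.

\begin{lemma}\label{lem:noise}
Let $S\subset L^2$ be a fixed subspace of dimension at most $T+1$. If $C_0$ is a large enough universal constant, then with probability at least $1-2e^{-\Lambda}$,
\[
\|P_SE\|^2\le\eta/2\qquad\text{and}\qquad\|E^\top E-I\|\le\eta/2 .
\]
\end{lemma}
\begin{proof}
We use the edge universality bound of Brailovskaya and van Handel \cite[Sect.~2.2.1]{bvh}. Let $X$ be a sum of independent, centered, self-adjoint $k\times k$ matrices, each of norm at most $R$. Let $G$ be the centered Gaussian matrix whose entries have the same covariance. Put $s^2=\|\E X^2\|$ and $s_*^2=\sup_{|y|=|z|=1}\E|\ip{y}{Xz}|^2$. Then, for $u\ge0$,
\begin{equation}\label{eq:bvh}
\Pb\big(\|X\|>\E\|G\|+C(s_*u^{1/2}+R^{1/3}s^{2/3}u^{2/3}+Ru)\big)\le ke^{-u}.
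\end{equation}

For a point $x_l$ of batch $i$, put $\zeta_l=(K_{x_l}-\bar p_i)/\sqrt\kappa$ and $A_l=n_i^{-1/2}\zeta_le_i^\top$, so that $E=\sum_lA_l$. Since $0\le\ip{K_x}{\bar p_i}\le L$ and $\|\bar p_i\|^2\le L$, we have $|\|\zeta_l\|^2-1|\le2/d$. Also $\E\ip{\zeta_l}{f}^2\le L\|Kf\|^2/\kappa\le\|f\|^2/d$ for all $f\in L^2$.

For a set $\mathcal I$ of sample indices, let $E_{\mathcal I}=\sum_{l\in\mathcal I}A_l$. Apply \eqref{eq:bvh} to the self-adjoint dilation of $P_SE_{\mathcal I}$. The columns of $P_SE_{\mathcal I}$ are independent with covariance at most $I/d$. Thus $k\le2T+1$, $s^2\le C\gamma$, $s_*^2\le C/d$ and $R^2\le2/n$. Comparison with a matrix of independent $N(0,1/d)$ entries gives $\E\|G\|\le C\sqrt\gamma$. As $R^{1/3}s^{2/3}u^{2/3}\le s+Ru^2$, we get for $u\ge1$
\[
\Pb\Big(\|P_SE_{\mathcal I}\|>C\sqrt{(T+u)/d}+Cu^2/\sqrt n\Big)\le e^{\Lambda-u}.
\]
Write $[A]=(\E\|A\|^\Lambda)^{1/\Lambda}$. Integrating the tail gives
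\begin{equation}\label{eq:proj}
[P_SE_{\mathcal I}]\le C\varepsilon\qquad\text{for every such $S$ and every $\mathcal I$.}
\end{equation}

We now decouple, as in \cite{vershynin}. The matrix $\sum_lA_l^\top A_l$ is diagonal and within $2/d$ of $I$. The matrix $\sum_{l\ne l'}A_l^\top A_{l'}$ is the average of $4E_{\mathcal I}^\top E_{\mathcal I^c}$ over all $\mathcal I$. Condition on $E_{\mathcal I^c}$ and apply \eqref{eq:proj} with $S$ equal to its range. Together with Jensen's inequality, this gives $[E_{\mathcal I}^\top E_{\mathcal I^c}]\le C\varepsilon[E_{\mathcal I^c}]\le C\varepsilon[E]$. Hence $y=[E^\top E-I]$ satisfies $y\le2/d+C\varepsilon\sqrt{1+y}$, and so $y\le C(\varepsilon+\varepsilon^2)$. Markov's inequality, applied to this bound and to \eqref{eq:proj}, finishes the proof. \qed
\end{proof}

Let $V$ be the range of $Z$. Let $W=U\oplus\spn(w)$ if the last term of the pilot is kept, and $W=U$ otherwise. Then $\tilde p_t\in W\subset V$. Let $\Omega$ be the event of Lemma~\ref{lem:noise} for $S=\spn\{p,\ m_s:s\in\Tc_t\}$. On this event, the discarded directions are of little use even to the oracle.

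\begin{lemma}\label{lem:trunc}
On $\Omega$, we have $\dim U\le r_t$ and
\[
\|P_Vp-P_Wp\|^2\le C\eta\,(\|h^*-p\|^2+R_t^*).
\]
\end{lemma}
\begin{proof}
Split $Z=F+E_\perp$, where $F=M+P_SE$ and $E_\perp=(I-P_S)E$ have orthogonal ranges. On $\Omega$,
\[
E_\perp^\top E_\perp=I+\Delta,\qquad\|\Delta\|\le\eta,\qquad Z^\top Z=F^\top F+I+\Delta .
\]
Restrict these maps to the past coordinates. If the $j$th eigenvalue of $Z^\top Z$ exceeds $1+5\eta$, then the $j$th singular value of $F$ exceeds $2\sqrt\eta$, and that of $M$ exceeds $\sqrt\eta$. So $\dim U\le r_t$.

For $a\in\R^{\Tc_t}$, let $a_0$ be its projection on the span of the discarded eigenvectors, each extended by a zero in coordinate $t$. Then
\begin{equation}\label{eq:low}
Z(a-a_0)\in U+a_tZ_t,\qquad\|Za_0\|^2\le(1+5\eta)|a_0|^2,\qquad\|Fa_0\|^2\le6\eta|a_0|^2 .
\end{equation}

Suppose first that $\eta\le1/2$. Then $Z^\top Z\succeq I/2$, so $\|w\|^2\ge\kappa/(2n_t)$ and $W=U+\spn(Z_t)$. Write $P_Vp=Za$. Since $p\in S$, the normal equation $\ip{Za_0}{p-Za}=0$ reads
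\[
\ip{Fa_0}{p-Fa}=\ip{E_\perp a_0}{E_\perp a}=|a_0|^2+a_0^\top\Delta a .
\]
By \eqref{eq:low}, it follows that $|a_0|\le\sqrt{6\eta}\,\|p-Fa\|+\eta|a|$. On the other hand,
\[
\|p-h^*\|^2\ge\|p-Za\|^2\ge\|p-Fa\|^2+\tfrac12|a|^2 .
\]
Cauchy--Schwarz gives $|a_0|^2\le7\eta\|p-h^*\|^2$. Therefore
\[
\|P_Vp-P_Wp\|^2=\dist(Za,W)^2\le\|Za_0\|^2\le25\eta\|p-h^*\|^2 .
\]

Now suppose that $\eta>1/2$. Whether or not $w$ is kept, $\dist(Z_t,W)\le1$. Applying \eqref{eq:low} to $a^*$ gives
\[
\|P_Vp-P_Wp\|\le\dist(p,W)\le\|p-h^*\|+(\sqrt{1+5\eta}+1)|a^*|,
\]
and the claim follows from \eqref{eq:ridge}. \qed
\end{proof}

\begin{lemma}\label{lem:pilot}
Conditionally on the batches before time $t$,
\[
\E\|\tilde p_t-P_Wp\|^2\le(\dim U+68)L/n_t .
\]
\end{lemma}
\begin{proof}
Given the past, $U$ is fixed. Each coefficient $\ip{u_i}{p}$ is estimated without bias and with variance at most $L/n_t$. It remains to bound the mean of $(\hat c-\ip wp)^2/\|w\|^2$ on the event that $w$ is kept.

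Put $f=Q\bar p_t$ and $g(x,y)=(QK_x-f)(y)-\ip{QK_x-f}{p}$. Then $\hat c-\ip wp=Y_1+Y_2$, where
\[
Y_1=\frac1{n_t}\sum_j\big(f(x_j)-\ip fp\big),\qquad Y_2=\frac1{n_t(n_t-1)}\sum_{j\ne l}g(x_j,x_l).
\]
The function $g$ is centered in each argument, and $\E g(x_1,x_2)^2\le L\,\E\|K_{x_1}-\bar p_t\|^2\le L\kappa$. So $\E Y_2^2\le4L\kappa/n_t^2$, and $Y_2^2/\|w\|^2$ contributes at most $8L/n_t$.

Let $\xi=\hat p_t-\bar p_t$. We have $\E Y_1^2\le L\|f\|^2/n_t$. In the expansion of $n_t^4\,\E[Y_1^2\|\xi\|^2]$ over four sample indices, at most $3n_t^2$ terms are nonzero. Each is at most $2\kappa L\|f\|^2$, because $\|K_x-\bar p_t\|^2\le2\kappa$. When $w$ is kept, the identity $f=w-Q\xi$ gives
\[
\|f\|^2\le\|w\|^2\big(2+4n_t\|\xi\|^2/\kappa\big).
\]
So $Y_1^2/\|w\|^2$ contributes at most $(2+24)L/n_t$. The total is at most $2(8+26)L/n_t$. \qed
\end{proof}

Step 3 projects $\tilde p_t$ on a convex subset of $V$ that contains $h^*$. Thus $\ip{\hat h_t-\tilde p_t}{\hat h_t-h^*}\le0$, and
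\begin{align*}
\|\hat h_t-p\|^2-\|h^*-p\|^2&\le2\ip{\tilde p_t-P_Vp}{\hat h_t-h^*}-\|\hat h_t-h^*\|^2\\
&\le\|\tilde p_t-P_Vp\|^2=\|\tilde p_t-P_Wp\|^2+\|P_Vp-P_Wp\|^2 .
\end{align*}
On $\Omega$ we use Lemmas \ref{lem:trunc} and \ref{lem:pilot}. Lemma~\ref{lem:pilot} applies because $\Omega$ is contained in the event $\{\dim U\le r_t\}$, which depends only on the past. Off $\Omega$ we use $\|\hat h_t-p\|^2\le\kappa+L\le2\kappa$, which contributes at most $4\kappa e^{-\Lambda}\le L/n$. Altogether,
\[
\MISE_t(\hat h_t)\le(1+C\eta)R_t^*+Lr_t/n_t+69L/n .
\]
By \eqref{eq:floor} and $\gamma\le\eta$, the last term is at most $C\eta R_t^*$. This proves \eqref{eq:point}.

\subsection{Proof of Theorem \ref{the:upper}: Summing over Time}
The next lemma is deterministic. It bounds the ranks of the windows by the novelty of the arriving batches.

\begin{lemma}\label{lem:amort}
Let $H_1,\ldots,H_N$ be positive semidefinite operators of finite rank, and let $H_s=0$ for $s\le0$. Put
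\[
S_t=\sum_{s=t-T+1}^{t-1}H_s,\qquad\tau_t=\tr\big[(I+S_t+H_t)^{-1}H_t\big],
\]
and suppose that $\|S_t\|\le\beta e^\Lambda$ for all $t$. Then, for $0<\nu\le1$,
\[
\sum_{t\le N}\#\{j:\lambda_j(S_t)\ge\nu\}\le CT\Big(\frac1\nu+\ell\Big)\sum_{t\le N}\tau_t .
\]
\end{lemma}
\begin{proof}
We may work in finite dimension. Fix $0<a\le1<\bar a$ and $\rho>0$, and let $k_t$ be the number of eigenvalues of $S_t$ in $[e^\rho a,\bar a/2]$. We claim that
\begin{equation}\label{eq:band}
\sum_{t\le N}k_t\le\frac{12T}{\rho}\max\Big\{\frac{e^\rho}{a},\log\frac{\bar a}a\Big\}\sum_{t\le N}\tau_t .
\end{equation}
Let $q=e^{-\rho/T}$ and $A_t=\sum_{s=t-T+2}^tq^{t-s}H_s$. Then
\[
e^{-\rho}S_t\preceq qA_{t-1}\preceq A_{t-1}\preceq S_t,\qquad A_t\preceq qA_{t-1}+H_t .
\]
Consider the potential $\Psi(A)=\tr f(A)$, where $f(\lambda)=\log(1+\lambda/a)-\log(1+\lambda/\bar a)$. The function $f$ increases from $0$ to $\log(\bar a/a)$, so $\Psi$ is nonnegative and monotone.

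\emph{Discounting lowers the potential.} On $[a,\bar a/2]$ we have $\lambda f'(\lambda)\ge\frac12-\frac13=\frac16$. If $\lambda_j(S_t)\in[e^\rho a,\bar a/2]$, then both $q\lambda_j(A_{t-1})$ and $\lambda_j(A_{t-1})$ lie in $[a,\bar a/2]$. Hence
\[
\Psi(A_{t-1})-\Psi(qA_{t-1})\ge\frac{\rho k_t}{6T}.
\]

\emph{A new batch raises it in proportion to $\tau_t$.} Let $\omega_i$ be the eigenvalues of the operator $(I+S_t)^{-1/2}H_t(I+S_t)^{-1/2}$. Diagonalizing it gives
\[
H_t=\sum_iz_iz_i^\top,\qquad z_i^\top(I+S_t)^{-1}z_i=\omega_i,\qquad\tau_t=\sum_i\frac{\omega_i}{1+\omega_i}.
\]
Add the terms $z_iz_i^\top$ to $qA_{t-1}$ one at a time. Every intermediate operator $A$ satisfies $aI+A\succeq ae^{-\rho}(I+S_t)$. By the matrix determinant lemma, the $i$th term raises $\Psi$ by at most $\log(1+z_i^\top(aI+A)^{-1}z_i)\le e^\rho\omega_i/a$. By eigenvalue interlacing, it also raises $\Psi$ by at most $\sup f=\log(\bar a/a)$. Since $\min\{\omega,1\}\le2\omega/(1+\omega)$,
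\[
\Psi(A_t)-\Psi(qA_{t-1})\le2\max\{e^\rho/a,\log(\bar a/a)\}\,\tau_t .
\]
Summing both estimates over $t$, with $\Psi(A_0)=0\le\Psi(A_N)$, proves \eqref{eq:band}.

The choice $(a,\bar a,\rho)=(\nu/e,\,2\Lambda,\,1)$ counts the eigenvalues in $[\nu,\Lambda]$, with a factor at most $CT(1/\nu+\log\Lambda)$. The choice $(1,\,2\beta e^\Lambda,\,\log\Lambda)$ counts those in $[\Lambda,\beta e^\Lambda]$, with a factor at most $CT\ell$. Finally, $\log\Lambda\le C\ell$. \qed
\end{proof}

We now bound $\tau_t$ by the oracle's error, using the ridge regression identity
\begin{equation}\label{eq:lev}
y^\top(I+YY^\top)^{-1}y=\min_a\big\{\|y-Ya\|^2+|a|^2\big\}.
\end{equation}

For \eqref{eq:sharp}, take $H_s=m_sm_s^\top$. Apply \eqref{eq:lev} with $y=m_t$, $Y=M$ and $a=\sqrt{n_t/\kappa}\,a^*$. By \eqref{eq:ridge},
\begin{equation}\label{eq:tau1}
\tau_t\le\frac{n_t}\kappa\big(\|\bar p_t-Ma^*\|^2+|a^*|^2\big)\le\frac{2n_t}{\kappa}(R_t^*+b_t).
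\end{equation}

For \eqref{eq:free}, we also keep track of repeated smoothings. Let $J=\lceil\Lambda\rceil$ and $y_{s,j}=2^{-j}K^jm_s$, where $K^j$ denotes $j$-fold convolution with $K$. Take $H_s=\sum_{j=0}^Jy_{s,j}y_{s,j}^\top$. Applying $K^{j+1}$ to $p_t=Ma^*+(p_t-Ma^*)$ gives, for $j<J$,
\[
y_{t,j}=\sqrt{\frac{n_t}\kappa}\Big(2\sum_{s\in\Tc_t}a_s^*\,y_{s,j+1}+2^{-j}K^{j+1}(p_t-Ma^*)\Big).
\]
Convolution with $K$ is a contraction. By \eqref{eq:lev} and \eqref{eq:ridge}, each $j<J$ thus contributes at most $8n_tR_t^*/\kappa$ to $\tau_t$. The index $J$ contributes at most $\|y_{t,J}\|^2\le4^{-J}\beta n/d\le\beta/T$, which is at most $Cn_tR_t^*/\kappa$ by \eqref{eq:floor}. So
\begin{equation}\label{eq:tau2}
\tau_t\le C\Lambda\,n_tR_t^*/\kappa .
\end{equation}

In both cases $H_s\succeq m_sm_s^\top$, so $S_t$ has at least $r_t$ eigenvalues above $\eta$. Also $\|m_s\|^2\le\beta n/d$, so $\|S_t\|\le\beta e^\Lambda$. Take $\nu=\min\{\eta,1\}$, and note that $\gamma/\nu\le\eta$ by \eqref{eq:eta}. Lemma~\ref{lem:amort} gives
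\[
\sum_{t\le N}\frac{Lr_t}{n_t}\le C\gamma\Big(\frac1\nu+\ell\Big)\sum_{t\le N}\frac{\kappa\tau_t}n\le C\delta\sum_{t\le N}\frac{\kappa\tau_t}n .
\]
Insert \eqref{eq:tau1} or \eqref{eq:tau2}, and sum \eqref{eq:point} over $t$. This yields \eqref{eq:sharp} and \eqref{eq:free}, and Theorem~\ref{the:upper} is proved. \qed

\subsection{Proof of Theorem \ref{the:lower}}
Here constants may depend on $c_0$. By \eqref{eq:regime}, a large $C_1$ forces $n$, $T$ and $d$ to be large, and $\Lambda\asymp\log n\asymp\log d$.

Fix a smooth, compactly supported density $p_0\le1/2$ that equals $1/2$ on $[0,1]$. Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. For an integer $m$, the functions $\psi_j(x)=\sqrt m\,\psi(mx-j+1)$, $1\le j\le m$, are orthonormal and have disjoint supports. Put $v=d/n$. The variance term in \eqref{eq:mise} is at most $v|\alphab|^2$. By Plancherel's theorem and \eqref{eq:regime},
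\begin{equation}\label{eq:smooth}
\|Kf-f\|\le\tfrac12\sigma^2\|f''\|,\qquad\sigma^4\le\frac{Cv}T=\frac C{n\gamma}.
\end{equation}

In each part we draw the stream at random and prove the inequality on average, so that it holds for some stream. In (i) and (ii) the stream consists of independent blocks. The times $t\le 2T$ and an incomplete last block contribute an amount bounded independently of $N$. It therefore suffices to treat one later block and then decrease $c$.

\vspace{.2cm}\noindent
{\bf Part (i).} We hide a weak low-rank signal, which the oracle can exploit much better than any tracker. Let $m=\lceil c_2d\rceil$, with $c_2$ so small that $m\le d$ and, by \eqref{eq:smooth}, $\ip{K\psi_j}{\psi_j}\ge1/2$. Put
\[
r=\lceil C_2/\gamma\rceil,\qquad a^2=\frac{c_3}{n\sqrt{mT}} .
\]
We choose first $c_3$ small, then $C_2$ large, and then $C_1$ large. A block has length $2T$. For each block, draw a uniform sign matrix $Y\in\{\pm1\}^{m\times r}$. For each time, draw a uniform $z_t\in\{\pm1\}^r$. Set
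\[
p_t=p_0+g_t,\qquad g_t=g(z_t),\qquad g(z)=a\sum_j(Yz)_j\psi_j .
\]
Since $\gamma T\ge C_1^2$, we have $r\le\min\{m,T\}$. Moreover $\|g_t\|_\infty^2\le Ca^2r^2m\le CC_2^2d^{-3/4}\le1/16$, so $p_t$ is a density bounded by one. The signal energy is
\[
\Gamma=\E\|g_t\|^2=a^2mr\asymp\frac{C_2}{n\gamma^{3/2}} .
\]

\emph{The tracker.} Let $\bar g_t$ be the posterior mean of $g_t$ given the data up to time $t$. The average risk of any tracker at time $t$ is at least $\Gamma-\E\|\bar g_t\|^2$. To bound the second term, enlarge every batch of the block to $2n$ points. Let $\mathcal K$ be the Kullback--Leibler divergence of the law of the enlarged block from the law under $p_0$.

By the chain rule, $\mathcal K$ is the sum over all points of $\E\,\KL(\pi\|p_0)$, where $\pi$ is the posterior mean of $p_t$ given the preceding points. Both densities are at most one, so $\KL(\pi\|p_0)\ge\|\sqrt\pi-\sqrt{p_0}\|^2\ge\|\pi-p_0\|^2/4$. For the last $n$ points of batch $t$, Jensen's inequality gives $\E\|\pi-p_0\|^2\ge\E\|\bar g_t\|^2$. Summing over the block,
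\begin{equation}\label{eq:chain}
\sum_t\E\|\bar g_t\|^2\le4\mathcal K/n .
\end{equation}

Let $B$ be the $m\times2T$ matrix with columns $Yz_t$. Let $B'$ and $g_t'$ come from an independent copy of the block, and put $\lambda=4na^2$. Jensen's inequality, applied conditionally on $B$, gives
\[
\mathcal K\le\E_B\log\E_{B'}\prod_t\big(1+2\ip{g_t}{g_t'}\big)^{2n}\le\E_B\log\E_{B'}e^{\lambda\tr(B^\top B')} .
\]
The trace is a sum of $r$ independent terms $y^\top Bz$, with uniform sign vectors $y$ and $z$. Replacing the signs one at a time by standard Gaussians can only increase the exponential moment. So if $\lambda^2\|B\|^2\le1/2$, the logarithm is at most
\[
-\frac r2\log\det(I-\lambda^2B^\top B)\le r\lambda^2\|B\|_F^2 .
\]
In every case it is at most $2\lambda mTr^2$. The standard norm bound for sign matrices \cite{vershynin} gives $\|B\|\le C\sqrt{mT}$ with probability at least $1-2e^{-m}-2e^{-T}$. On that event, $\lambda^2\|B\|^2\le1/2$ if $c_3$ is small. We also have $\lambda^2mT=16c_3^2$, $\E\|B\|_F^2=2mTr$ and $c_2T\le m\le T^2$. It follows that $\mathcal K\le Cr^2$. By \eqref{eq:chain}, the risk of any tracker, averaged over the block, is at least
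\begin{equation}\label{eq:tracker}
\Gamma-\frac{Cr^2}{nT}\ge\Gamma-\frac{CC_2^2}{C_1^2\,n\gamma}.
\end{equation}

\emph{The oracle.} Let $k=\lfloor(T-1)/2\rfloor$. For $t$ in the second half of the block, split the $2k$ preceding batches into pairs. From each pair select the batch with the larger $z_s^\top z_t$, taking the earlier one in a tie, and give it weight $1/k$. Given $z_t$, the selected sign vectors are independent. By symmetry, each has mean $\theta z_t$, where $2r\theta$ is the mean absolute value of a sum of $2r$ uniform signs. Thus $c/\sqrt r\le\theta\le1/2$.

Let $\bar z$ be the average of the selected vectors. Then $\E|\bar z|^2\le r(\theta^2+1/k)$, and $\bar z$ is independent of $Y$. Averaging over $Y$ gives
\[
\E\|Kg(\bar z)\|^2\le\Gamma(\theta^2+1/k),\qquad\E\ip{Kg(\bar z)}{g_t}=a^2\theta r\sum_j\ip{K\psi_j}{\psi_j}\ge\theta\Gamma/2 .
\]
The cross term with $Kp_0-p_0$ has mean zero. By \eqref{eq:mise} and \eqref{eq:smooth},
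\[
\E R_t^*\le\Gamma\Big(1-\frac\theta2+\frac1k\Big)+\frac C{n\gamma}.
\]
In the first half of the block, equal weights on the $k$ preceding batches give the same bound without the term $-\theta/2$.

Now $\theta\Gamma\ge c\sqrt{C_2}/(n\gamma)$ and $\Gamma/k\le CC_2/(C_1^2n\gamma)$. By \eqref{eq:tracker}, the average excess of the tracker over the oracle is at least
\[
\frac1{n\gamma}\Big(c\sqrt{C_2}-C-\frac{CC_2^2}{C_1^2}\Big)\ge\frac1{n\gamma}.
\]
With the constants now fixed, $\E(R_t^*+b_t)\le C\Gamma+C/(n\gamma)\le C/(n\gamma^{3/2})$. This proves (i).

\vspace{.2cm}\noindent
{\bf Part (ii).} Let $c_4=1/(8\|\psi\|_\infty)\le1/8$ and $a=c_4/\sqrt n$. We use three kinds of batches. A \emph{blank} has density $p_0$. The $2m$ \emph{anchors} of amplitude $A$ have densities $p_0\pm A\psi_j$. A \emph{probe} has density $p_0+a\sum_jz_j\psi_j$, with fresh uniform signs $z_j$.

Flipping one sign of a probe changes the law of its batch by a Kullback--Leibler divergence of at most $16na^2\le1/4$, hence by at most $1/2$ in total variation. Earlier data carry no information on these signs. The two-point bound for each coefficient shows that every tracker has average risk at least $ma^2/4$ at a probe.

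Take $m$ to be the largest integer with $m^m\le n^{1/16}$, so that $m\asymp\ell$. A block consists of periods $i=0,\ldots,m-1$, each of length $P=\lfloor T/2\rfloor$. Period $i$ starts with the anchors of amplitude $A_i=n^{-1/8}m^{-i}\ge n^{-3/16}$. It continues with $\lfloor P/4\rfloor$ probes and ends with blanks. For large $C_1$, every full window contains at least $P/2$ blanks, and all the $p_t$ are densities with $p_t\le1$ and $\|p_t''\|\le\|p_0''\|+1$. Hence $b_t\le Cv/T$. The total average risk of any tracker on a block is at least $cm^2T/n$.

For the oracle, we exhibit weights with $\sum_s\alpha_sp_s=p_t$, so that $R_t^*\le b_t+v|\alphab|^2$. Any weight not assigned below is spread equally over the blanks in the window, which adds at most $C/T$ to $|\alphab|^2$.
\begin{itemize}
\item An anchor of period $0$ gives weight one to itself.
\item An anchor of period $i\ge1$ gives weight $1/m$ to its counterpart in period $i-1$.
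\item A probe of period $i$ gives weight $a/A_i\le n^{-5/16}$ to each anchor $p_0+z_jA_i\psi_j$. These weights sum to at most one, and their squares sum to at most $mn^{-5/8}\le1/T$.
\end{itemize}
Over one block, therefore,
\[
\sum_t(R_t^*+b_t)\le v\Big(2m+\frac{2m^2}{m^2}+\frac{CmP}T\Big)\le Cmv .
\]
The ratio of $cm^2T/n$ to $Cmv$ is of order $m\gamma\asymp\gamma\ell$, which proves (ii).

\vspace{.2cm}\noindent
{\bf Part (iii).} Use the same three kinds of batches, with $m=\lfloor T/4\rfloor$ and $A=c_4/\sqrt m$. The stream starts with the anchors, continues with blanks, and has a probe at time $T$. Every tracker has average risk at least $cT/n$ at that time. The oracle can give weight $a/A=\sqrt{m/n}$ to each of $m$ anchors and the rest to the blanks. As $n\ge T^3$, these weights are feasible and $|\alphab|^2\le C/T$. By \eqref{eq:smooth},
\[
R_T^*\le\frac{Cv}T+C\sigma^4m^5a^2\le\frac{CT}n\Big(\frac d{T^2}+\gamma^4\Big).
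\]
This proves (iii), and with it Theorem~\ref{the:lower}. \qed

\subsection{Proofs of the Corollaries}
In Corollary~\ref{cor:window}, we have $d\asymp(nT)^{1/5}$, $\Lambda\asymp\log n$ and $\gamma\ell\asymp(T/T_*)^{4/5}$. By \eqref{eq:smooth} and \eqref{eq:floor}, $b_t\le CB^2R_t^*$. So \eqref{eq:sharp} gives $\varrho\le1+C(1+B^2)\delta$. Here $\delta\to0$ if $T=o(T_*)$, and $\delta\asymp\gamma\ell$ if $T\ge T_*$. In the second case \eqref{eq:regime} holds for large $n$, and Theorem~\ref{the:lower}(ii) gives the lower bound.

For Corollary~\ref{cor:mixture}, let $R=C_B\sqrt\Lambda$. Let $\mathcal F$ be the space of trigonometric polynomials of period $2R$ with frequencies at most $R$, restricted to $[-R,R]$ and extended by zero. Its dimension is at most $CR^2$. Periodize an admissible Gaussian and truncate its Fourier series. The Gaussian and its Fourier transform both have Gaussian tails, and $L$ is bounded below in terms of $B$. So for large $C_B$, the Gaussian is within $\sqrt{L/\beta}\,e^{-\Lambda}$ of $\mathcal F$ in $L^2$. By convexity, the same holds for every $p_s$. Hence
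\[
\sum_{s\in\Tc_t}\dist(m_s,K\mathcal F)^2\le nTe^{-2\Lambda}/d\le\eta ,
\]
which implies $r_t\le\dim\mathcal F\le CR^2$. The corollary now follows from \eqref{eq:point} and \eqref{eq:floor}. \qed

\begin{thebibliography}{99}
\bibitem{amjad}
Amjad, M., Shah, D., Shen, D.: Robust synthetic control. Journal of Machine Learning Research \textbf{19} (2018)

\bibitem{banks}
Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J.: Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Transactions on Information Theory \textbf{64}(7) (2018)

\bibitem{bfm}
Blanchard, G., Fermanian, J.B., Marienwald, H.: Estimation of multiple mean vectors in high dimension. arXiv:2403.15038 (2024)

\bibitem{bvh}
Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geometric and Functional Analysis \textbf{34} (2024), arXiv:2201.05142

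\bibitem{braverman}
Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D.P., Zhou, S.: Near optimal linear algebra in the online and sliding window models. arXiv:1805.03765 (2018)

\bibitem{brock}
Brock, T., Nagler, T.: Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598 (2026)

\bibitem{cbl}
Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)

\bibitem{cmp}
Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. arXiv:1604.05448 (2016)

\bibitem{efron}
Efron, B., Morris, C.: Empirical Bayes on vector observations: An extension of Stein's method. Biometrika \textbf{59}(2), 335--347 (1972)

\bibitem{flb}
Fermanian, J.B., Le~Bars, B., Bellet, A.: Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233 (2026)

\bibitem{heinz}
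Heinz, C., Seeger, B.: Cluster kernels: Resource-aware kernel density estimators over streaming data. IEEE Transactions on Knowledge and Data Engineering \textbf{20}(7), 880--893 (2008)

\bibitem{kneip}
Kneip, A., Utikal, K.J.: Inference for density families using functional principal component analysis. Journal of the American Statistical Association \textbf{96}, 519--542 (2001)

\bibitem{mazzetto}
Mazzetto, A.: An improved algorithm for learning drifting discrete distributions. arXiv:2403.05446 (2024)

\bibitem{mu}
Mazzetto, A., Upfal, E.: Nonparametric density estimation under distribution drift. arXiv:2302.02460 (2023)

\bibitem{qahtan}
Qahtan, A., Wang, S., Zhang, X.: KDE-Track: An efficient dynamic density estimator for data streams. IEEE Transactions on Knowledge and Data Engineering \textbf{29}(3), 642--655 (2016)

\bibitem{rt}
Rigollet, P., Tsybakov, A.B.: Linear and convex aggregation of density estimators. Mathematical Methods of Statistics \textbf{16}(3), 260--280 (2007)

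\bibitem{rudemo}
Rudemo, M.: Empirical choice of histograms and kernel density estimators. Scandinavian Journal of Statistics \textbf{9}, 65--78 (1982)

\bibitem{vershynin}
Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027 (2010)

\bibitem{takde}
Wang, Y., Ding, Y., Shahrampour, S.: TAKDE: Temporal adaptive kernel density estimator for real-time dynamic density estimation. arXiv:2203.08317 (2022)

\bibitem{source}
Wang, Y., Ding, Y., Shahrampour, S.: Tracking dynamic Gaussian density with a theoretically optimal sliding window approach. arXiv:2403.07207 (2024)
\end{thebibliography}
\end{document}
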